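# Smoothed Rectification Reaches Optimal Transport in a Dimension-Free Number of Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated rectified flow can stop at couplings that are far from optimal. Hertrich, Chambolle and Delon proposed to inject a little noise into the source before each rectification, and asked whether the resulting iteration approaches optimal transport. We prove a non-asymptotic convergence rate for this iteration. It holds for every atomic target of finite entropy and every initial coupling, with no gradient constraint and no regularity assumption on the velocity fields. The optimality gap decays exponentially in the total injected variance, at a universal rate, down to a floor that vanishes with the noise level. For a dataset with variance $M$ and minimal distance $\Delta$, the gap falls below a fraction $\varepsilon$ of its worst-case bound after $O((1+M/\Delta^2)\varepsilon^{-4}\log^2(1/\varepsilon))$ steps, whatever the dimension and the number of points. An arbitrary target needs $O(\varepsilon^{-6}\log^2(1/\varepsilon))$ steps once it is rounded to a grid. The proof rests on a general property of rectification: it increases every interpolating distribution in the convex order.

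## 1 Introduction

The quadratic optimal transport problem asks for a coupling $(X,Y)$ of two probability measures $\mu_0,\mu_1$ that minimizes $\mathbb E\|X-Y\|^2$. Rectified flows [14], introduced alongside flow matching [12] and stochastic interpolants [1], improve a given coupling by regression. One averages the velocities of the segments from $X$ to $Y$, integrates the resulting ODE, and pairs each starting point with its endpoint. This keeps the marginals and never increases the cost.

Hertrich, Chambolle and Delon [10] showed that repeating this step need not lead to optimal transport, even if the velocity is constrained to be a gradient as in [13]. For a Gaussian source they introduced *smoothed rectification*, in which $X$ is replaced by $\sqrt{1-c}\,X+\sqrt c\,W$ before each step, with fresh Gaussian noise $W$. They bounded the training loss along this iteration and left its convergence to optimal transport open.

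The difficulty is that the noise raises the cost by order $c$ in each step, and the progress one can expect is of the same order. A bound on the loss does not decide between these two effects.

**Outline and Contributions.** We bound the number of steps that smoothed rectification needs, independently of the dimension.

- In Section 2 we show that rectification increases the law of $(1-t)X+tY$ in the convex order. This holds for all $t$ and all marginals.
- Section 3 contains the main result, Theorem 4, which bounds the optimality gap of the last iterate for atomic targets. We derive step counts for finite datasets, for distributions on a grid, and for arbitrary targets after rounding. An example shows that the exponential dependence on the total noise is sharp up to the constant in the exponent. The results extend to smooth strongly log-concave sources with Langevin noise.
- In Section 4 we replace the cost by one of its Moreau envelopes. Rectification decreases this envelope. The noise decreases its parameter, up to an error that is controlled by the training loss.

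**Related Work.** Liu, Gong and Liu [14] proved that rectification decreases $\mathbb E\varphi(Y-X)$ for convex $\varphi$. Theorem 2 is a counterpart for positive combinations of $X$ and $Y$, where the inequality is reversed. Chambolle and Hertrich [5] introduced the weak notion of rectification that we use. They alternate it with minibatch optimal transport, show that limit points are cyclically monotone up to the batch size, and obtain optimality under a gradient constraint and support conditions. Flow matching with finitely supported targets is studied in [3, 15], and [11] enforces optimality by parametrizing convex potentials.

Adding Brownian bridges to the segments gives Schrödinger bridge matching [17], which simulates an SDE and converges to an entropic plan. Rates for that method under structural assumptions on the marginals are given in [8]. In the present scheme the segments stay straight and only their starting points are perturbed.

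Our proof uses the evolution variational inequality for the Fokker–Planck equation [2] and the conditional Wasserstein distance, see e.g. [6]. Running Langevin dynamics on the conditional laws of a coupling is also the basis of the entropic transport flow of Conforti, Lacker and Pal [7]. Proposition 10 is in the spirit of the relations between information and estimation error in [9].

## 2 Rectified Flows

### 2.1 Backgrounds

**Optimality Gap.** All measures on $\mathbb R^d$ have finite second moment. We identify a coupling $(X,Y)$ of $\mu_0$ and $\mu_1$ with its law $\pi$ and write

$$G(\pi)=\mathbb E\|X-Y\|^2-W_2^2(\mu_0,\mu_1),\qquad M=\mathbb E\|Y-\mathbb EY\|^2 .$$

**Rectification.** Let $X_t=(1-t)X+tY$. The flow matching velocity and its loss are

$$v_t(x)=\mathbb E[Y-X\mid X_t=x],\qquad L(\pi)=\int_0^1\mathbb E\|v_t(X_t)-(Y-X)\|^2\,dt .$$

**Definition 1** ([5]). We write $\pi'\in\mathcal R(\pi)$ if $\pi'$ is the law of $(Z_0,Z_1)$ for a process with absolutely continuous paths such that $\dot Z_t=v_t(Z_t)$ for a.e. $t$, and $Z_t$ has the law of $X_t$ for every $t$.

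Such a process always exists by the superposition principle [2, Thm. 8.2.1]. When the ODE has unique solutions, this is the usual rectification. Our results hold for every choice of $\pi'$.

By Jensen's inequality, $\mathbb E\|Z_1-Z_0\|^2\le\int_0^1\mathbb E\|v_t(X_t)\|^2dt=\mathbb E\|Y-X\|^2-L(\pi)$. This is the known estimate

$$G(\pi')\le G(\pi)-L(\pi).\tag{1}$$

**A Change of Time.** We will use the variable $r=t/(1-t)\in[0,\infty)$ and set

$$m_r(x)=\mathbb E[Y\mid X+rY=x],\qquad e(r)=\mathbb E\|Y-m_r(X+rY)\|^2 .$$

Since $Y-X=(Y-X_t)/(1-t)$ and $dr=dt/(1-t)^2$, we have

$$L(\pi)=\int_0^\infty e(r)\,dr.\tag{2}$$

The rescaled process $z_r=Z_t/(1-t)$ satisfies

$$z_0=Z_0,\qquad \dot z_r=m_r(z_r),\qquad z_r\overset{\text{law}}=X+rY,\qquad z_r/r\to Z_1\ \text{ in } L^1\text{ as }r\to\infty.\tag{3}$$

### 2.2 Rectification and the Convex Order

The curved paths $Z_t$ have the same marginals as the original segments. The next theorem describes what happens when these paths are replaced by their chords. The proof is in Appendix A.

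**Theorem 2 (Convex Order).** *Let $(X,Y)$ be any coupling and let $(Z_0,Z_1)$ be a rectification of it. For every $s>0$ and every convex $\varphi\colon\mathbb R^d\to\mathbb R$,*

$$\mathbb E\,\varphi(X+sY)\le\mathbb E\,\varphi(Z_0+sZ_1).$$

## 3 Smoothed Rectification and Optimal Transport

### 3.1 Backgrounds on Smoothed Rectification

From now on, $\mu_0$ has density $e^{-V}$ with $V\in C^2$ and $\mathrm{Id}\preceq\nabla^2V\preceq\kappa\,\mathrm{Id}$. The main example is $\mu_0=\mathcal N(0,\mathrm{Id})$, where $\kappa=1$.

For $c\in(0,1)$, let $\mathcal S_c\pi$ be the coupling obtained by keeping $Y$ and moving $X$ along the Langevin dynamics $d\xi=-\nabla V(\xi)\,dt+\sqrt2\,dB$ for time $-\frac12\log(1-c)$. The Brownian motion $B$ is independent of $(X,Y)$. Both marginals are preserved. In the Gaussian case, $\mathcal S_c\pi$ is the law of $(\sqrt{1-c}\,X+\sqrt c\,W,\,Y)$.

**Definition 3.** A *smoothed rectification* with noise levels $c_k\in(0,1)$ is a sequence of couplings with arbitrary $\pi_0$ and

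$$\pi_{k+1}\in\mathcal R(\mathcal S_{c_k}\pi_k).$$

For a Gaussian source, this is the iteration of [10, Section 5].

### 3.2 Convergence Rate

Unless stated otherwise, the target $\mu_1=\sum_yp_y\delta_y$ is atomic with finite entropy $H(\mu_1)=\sum_yp_y\log(1/p_y)$. We measure how hard its atoms are to tell apart by

$$\Theta(\beta)=\sup\big\{H(Y\mid Y')-\beta\,\mathbb E\|Y-Y'\|^2:\ Y\sim\mu_1,\ Y'\sim\mu_1\big\}\ge0,$$

where $H(\cdot\mid\cdot)$ is the conditional Shannon entropy. We fix a positive number

$$n\ge\min\{d,\,2H(\mu_1)\}.$$

Every coupling satisfies $G(\pi)\le4\sqrt{nM}$, see (6) below. This scale is correct in general. For a Gaussian source and the uniform measure on $N$ orthonormal vectors, with $n=2\log N$, the independent coupling has gap $(2+o(1))\sqrt{nM}$ as $N\to\infty$.

**Theorem 4 (Convergence Rate).** *Let $(\pi_k)$ be a smoothed rectification, let $K\ge1$, and put $\bar c=\max_{k<K}c_k$. For every $\beta>0$,*

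$$G(\pi_K)\le4\sqrt{nM}\left(\prod_{k<K}\sqrt{1-c_k}\;+\;\frac{\Theta(\beta)}n\;+\;21\sqrt{\frac{\kappa^3\beta M\bar c}{n}}\right)^{1/2}.$$

The product is at most $\exp(-\frac12\sum_{k<K}c_k)$. The other two terms can be made small by taking $\beta$ large and then $\bar c$ small, as the next lemma shows.

**Lemma 5.** *We have $\Theta(\beta)\to0$ as $\beta\to\infty$. Moreover:*

- *(i) If $\mu_1$ has $N$ atoms with pairwise distances at least $\Delta$, then $\Theta(\beta)\le Ne^{-\beta\Delta^2}$.*
- *(ii) If $\mu_1$ is concentrated on $\Delta\mathbb Z^d$, then $\Theta(\beta)\le2d/(e^{\beta\Delta^2}-1)$.*

**Corollary 6 (Number of Steps).** *Let $\varepsilon\in(0,\frac12]$ and $Q\ge1$. Starting from any coupling, run $K$ steps with constant noise level $c$, where*

$$c=\frac{\varepsilon^4}{\kappa^3Q\log(1/\varepsilon)},\qquad K\ge4\kappa^3Q\,\varepsilon^{-4}\log^2(1/\varepsilon).$$

- *(i) If $\mu_1$ has $N\ge2$ atoms with pairwise distances at least $\Delta$, and $Q\ge M/\Delta^2$, then $G(\pi_K)\le25\,\varepsilon\sqrt{2M\log N}$.*
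- *(ii) If $\mu_1$ is concentrated on $\Delta\mathbb Z^d$, and $Q\ge M/(d\Delta^2)$, then $G(\pi_K)\le25\,\varepsilon\sqrt{dM}$.*
- *(iii) Let $\mu_1$ be any measure with variance $M>0$, and let $Q=2\varepsilon^{-2}$. Round $Y\sim\mu_1$ to a nearest point $\hat Y$ of $\varepsilon\sqrt{M/d}\;\mathbb Z^d$ and run the iteration for the law of $\hat Y$. At the end, draw $Y$ from its conditional law given $\hat Y$. The result is a coupling of $\mu_0$ and $\mu_1$ with gap at most $34\,\varepsilon\sqrt{dM}$.*

In (i), the number of steps depends on the data only through $M/\Delta^2$. Part (ii) covers, for instance, every distribution of images with $256$ intensity levels. There $Q=128^2$ works at every resolution. In (iii), the number of steps depends only on $\varepsilon$ and $\kappa$.

### 3.3 Noise Schedules

The total injected variance cannot be replaced by a faster clock.

**Proposition 7.** *Let $d\ge2$, $\mu_0=\mathcal N(0,\mathrm{Id})$ and $\mu_1=\frac12(\delta_{e_1}+\delta_{-e_1})$. Let $\pi_0$ be given by $Y=\operatorname{sign}(\langle X,e_2\rangle)\,e_1$. Then every smoothed rectification satisfies*

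$$G(\pi_K)\ge\sqrt{2/\pi}\,\prod_{k<K}(1-c_k).$$

Together with Theorem 4, this determines which vanishing schedules work.

**Corollary 8.** *Let $c_k\to0$. If $\sum_kc_k=\infty$, then $\pi_k$ converges weakly to the optimal coupling, for every atomic target of finite entropy and every $\pi_0$. If $\sum_kc_k<\infty$, convergence to the optimal coupling fails in the example of Proposition 7.*

The statements of this section are proved in Appendix C, using the two propositions that follow.

## 4 A Lyapunov Function

Let $\pi^y$ be the law of $X$ given $Y=y$. We define

$$D^2(\pi,\tilde\pi)=\sum_yp_y\,W_2^2(\pi^y,\tilde\pi^y),\qquad G_s(\pi)=\inf_{\tilde\pi}\Big\{G(\tilde\pi)+\frac1sD^2(\pi,\tilde\pi)\Big\},$$

where $s>0$ and $\tilde\pi$ ranges over the couplings of $\mu_0$ and $\mu_1$. We also write $\mathcal H(\pi)=H(Y\mid X)$. This quantity vanishes exactly when $\pi$ is induced by a map.

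**Proposition 9.** *For every coupling $\pi$ and every $s>0$, the following hold.*

- *(i) $G(\pi)-sM\le G_s(\pi)\le4n/s$.*
- *(ii) If $\pi'\in\mathcal R(\pi)$, then $G_s(\pi')\le G_s(\pi)$.*
- *(iii) With $a=\sqrt{1-c}$,*

$$G_{as}(\mathcal S_c\pi)\le G_s(\pi)+\frac{2(1-a)}{as}\,\mathcal H(\mathcal S_c\pi).$$

For large $s$ the envelope is small for every coupling, and for small $s$ it is close to the true gap. Each step of the iteration transfers a bound from the parameter $s$ to the smaller parameter $as$. The price is the uncertainty about $Y$ after the noise has been added. This uncertainty is controlled by the training loss.

**Proposition 10.** *For every coupling $\pi$, every $c\in(0,1)$ and every $\beta>0$,*

$$\mathcal H(\mathcal S_c\pi)\le2\,\Theta(\beta)+6\sqrt{\kappa\beta/c}\;L(\mathcal S_c\pi).$$

Along the iteration the loss is of order $c$ on average, so the last term is of order $\sqrt{\beta c}$. Both propositions are proved in Appendix B.

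## 5 Conclusions

Noise in the source turns ordinary rectification into a method for computing optimal couplings to atomic targets.

- **No gradient constraint is needed.** Rectification commutes with affine maps [10, Section 2.2], so it cannot single out the Euclidean cost. The noise supplies this information through Proposition 9 (iii).
- **The number of steps does not grow with the dimension.** It is determined by the accuracy, the conditioning of the source and the resolution of the target.

**Limitations and Open Questions.** For a target with a continuous part, our guarantee requires the rounding in Corollary 6 (iii). We do not prove that the unrounded iteration converges for such targets. We count exact rectification steps and do not analyze the cost or the error of learning the velocities. Theorem 2 uses that the velocity is a conditional expectation, so the argument does not cover the gradient-constrained variant. Finally, we do not expect the powers of $\varepsilon$ in Corollary 6 to be optimal.

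## A Proof of Theorem 2

Every convex function on $\mathbb R^d$ is an increasing limit of convex Lipschitz functions, and these are uniform limits of their mollifications. So we may assume that $\nabla\varphi$ is bounded and Lipschitz. With $z_r$ as in (3), define

$$\Psi(r)=\mathbb E\,\varphi\big(z_r+(s-r)Z_1\big)-\mathbb E\,\varphi(X+sY),\qquad r\ge0 .$$

We must show that $\Psi(0)\ge0$. By (3), we have $\Psi(s)=0$, and $\Psi(r)=o(r)$ as $r\to\infty$. The function $\Psi$ is locally absolutely continuous, with

$$\Psi'(r)=\mathbb E\big\langle\nabla\varphi\big(z_r+(s-r)Z_1\big),\,m_r(z_r)-Z_1\big\rangle\quad\text{for a.e. }r .$$

The tangent inequality for $\varphi$ gives

$$\Psi(r)+(s-r)\Psi'(r)\le\mathbb E\,\varphi\big(z_r+(s-r)m_r(z_r)\big)-\mathbb E\,\varphi(X+sY).$$

The random variable $z_r+(s-r)m_r(z_r)$ has the law of $\mathbb E[X+sY\mid X+rY]$. By Jensen's inequality, the right-hand side is therefore nonpositive. It follows that $q(r)=\Psi(r)/(s-r)$ is nonincreasing on $[0,s)$ and on $(s,\infty)$.

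Next we check that $q$ has no jump at $s$. Since $\nabla\varphi$ is Lipschitz, we have $\Psi'(r)=g(r)+O(|r-s|)$ for a.e. $r$, where

$$g(r)=\mathbb E\langle\nabla\varphi(z_r),m_r(z_r)-Z_1\rangle=\mathbb E\langle\nabla\varphi(X+rY),Y\rangle-\mathbb E\langle\nabla\varphi(z_r),Z_1\rangle .$$

The last expression is continuous in $r$ by dominated convergence. Hence $\Psi$ is differentiable at $s$, and $q$ extends continuously to $[0,\infty)$. We conclude that

$$\Psi(0)/s=q(0)\ge\lim_{r\to\infty}q(r)=0 .\qquad\square$$

## B Proofs from Section 4

Write $F(\eta)=\mathrm{KL}(\eta\,|\,\mu_0)$, and let $\eta_t$ be the law at time $t$ of the Langevin dynamics started from $\eta$. We use four standard facts, for measures $\eta,\zeta$ with finite relative entropy.

**(F1)** For a.e. $t>0$,

$$\tfrac{d}{dt}W_2^2(\eta_t,\zeta)+W_2^2(\eta_t,\zeta)\le2\big(F(\zeta)-F(\eta_t)\big).$$

Moreover, $W_2(\eta_t,\mu_0)\le e^{-t}W_2(\eta,\mu_0)$. See [2, Section 11.2].

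**(F2)** For $t>0$, the measure $\eta_t$ has a density $f_t\in W^{1,1}_{\rm loc}$. The relative Fisher information $J(\eta_t)=\int\|\nabla\log f_t+\nabla V\|^2f_t$ is finite and nonincreasing in $t$, and $F(\eta)-F(\eta_t)=\int_0^tJ(\eta_u)\,du$. See [2, Thms. 2.4.15 and 10.4.9].

**(F3)** We have $W_2^2(\eta,\mu_0)\le2F(\eta)$ by [16], and $\mathbb E\|X-\mathbb EX\|^2\le d$ for $X\sim\mu_0$ by [4].

**(F4)** Let a weakly continuous curve of densities solve $\partial_r\rho_r+\operatorname{div}(\rho_rm_r)=0$. Suppose that $\int\|m_r\|^2\rho_r$ and $\int\|\nabla\rho_r\|^2/\rho_r$ are bounded in $r$. Then $h(\rho_r)=-\int\rho_r\log\rho_r$ is Lipschitz in $r$, with derivative $-\int\langle\nabla\rho_r,m_r\rangle$ almost everywhere. See [2, Sections 10.1.2 and 10.4.3].

For any coupling, $F(\pi^y)\le\log(1/p_y)$. The two usual expressions for the mutual information of $X$ and $Y$ give

$$\sum_yp_yF(\pi^y)=H(\mu_1)-\mathcal H(\pi).\tag{4}$$

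Note also that $D^2(\pi,\tilde\pi)$ is the minimum of $\mathbb E\|X-\tilde X\|^2$ over triples with $(X,Y)\sim\pi$ and $(\tilde X,Y)\sim\tilde\pi$. From (F3) and (4) we obtain

$$\sum_yp_yW_2^2(\pi^y,\mu_0)\le\min\{2d,2H(\mu_1)\}\le2n,\qquad D^2(\pi,\tilde\pi)\le\min\{4d,8H(\mu_1)\}\le4n.\tag{5}$$

Here the bound $2d$ comes from an independent copy of $X$, and the bound $4d$ holds for any triple. The bound $8H(\mu_1)$ follows from the triangle inequality through $\mu_0$.

### Proof of Proposition 9

*(i)* Take a triple attaining $D(\pi,\tilde\pi)$. Since $X$ and $\tilde X$ have the same law,

$$G(\pi)-G(\tilde\pi)=2\,\mathbb E\langle\tilde X-X,Y-\mathbb EY\rangle\le2\sqrt M\,D(\pi,\tilde\pi)\le sM+\tfrac1sD^2(\pi,\tilde\pi).$$

This is the lower bound. Choosing $\tilde\pi$ optimal and using (5) gives the upper bound, and also

$$G(\pi)\le4\sqrt{nM}.\tag{6}$$

*(ii)* Write the infimum defining $G_s$ over triples and expand the squares. This yields

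$$G_s(\pi)=b_s-\frac2s\,\sup_{\tilde X\sim\mu_0}\mathbb E\langle\tilde X,X+sY\rangle,$$

where $b_s$ depends only on $s$, $\mu_0$ and $\mu_1$. By the gluing lemma, the supremum may be taken over all couplings of $\mu_0$ with the law of $U=X+sY$.

By Theorem 2 and Strassen's theorem [18], there is a random variable $U'$ with the law of $Z_0+sZ_1$ such that $\mathbb E[U'\mid U]=U$. Given any coupling $(\tilde X,U)$, take $\tilde X$ and $U'$ conditionally independent given $U$. Then $\mathbb E\langle\tilde X,U'\rangle=\mathbb E\langle\tilde X,U\rangle$. So the supremum for $\pi'$ is at least the supremum for $\pi$.

*(iii)* Let $T=\log(1/a)$. Multiply (F1) by $e^t$, use $F(\eta_t)\ge F(\eta_T)$ for $t\le T$, and integrate. We get

$$W_2^2(\eta_T,\zeta)\le a\,W_2^2(\eta,\zeta)+2(1-a)\big(F(\zeta)-F(\eta_T)\big).$$

Apply this with $\eta=\pi^y$ and $\zeta=\tilde\pi^y$, and average over $y$. By (4),

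$$D^2(\mathcal S_c\pi,\tilde\pi)\le a\,D^2(\pi,\tilde\pi)+2(1-a)\big(\mathcal H(\mathcal S_c\pi)-\mathcal H(\tilde\pi)\big).$$

Since $\mathcal H(\tilde\pi)\ge0$, that term can be dropped. Now divide by $as$, add $G(\tilde\pi)$, and take the infimum over $\tilde\pi$. $\square$

### Proof of Proposition 10

In this proof, $(X,Y)\sim\mathcal S_c\pi$, and $m_r$, $e(r)$ and $L$ refer to this coupling. Set $H_r=H(Y\mid X+rY)$. We bound $H_0$ by showing that $H_r$ decreases slowly in $r$, and that it is small whenever $e(r)$ is small.

*Step 1: Fisher information.* Let $f_y$ be the density of $X$ given $Y=y$, and put $S=\nabla\log f_Y(X)$. The Langevin dynamics ran for a time $T\ge c/2$. Thus (F2) and (4) give

$$\mathbb E\|S+\nabla V(X)\|^2\le\frac{H_0-\mathcal H(\pi)}{T}\le\frac{2H_0}c.\tag{7}$$

In particular, $S\in L^2$. Consequently each $f_y$ lies in $W^{1,1}(\mathbb R^d)$, and $\mathbb E[S\mid Y]=0$.

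*Step 2: The derivative of $H_r$.* The density of $X+rY$ is $\rho_r=\sum_yp_yf_y(\cdot-ry)$. It solves the continuity equation with velocity $m_r$, and

$$\nabla\log\rho_r(X+rY)=\mathbb E[S\mid X+rY].$$

So (F4) applies. Differential entropy is translation invariant, which gives

$$H_r=H(\mu_1)+\sum_yp_yh(f_y)-h(\rho_r).$$

Let $R=Y-m_r(X+rY)$. Since $\mathbb E\langle S,Y\rangle=0$, we obtain for a.e. $r$

$$-\frac{d}{dr}H_r=-\mathbb E\langle S,m_r(X+rY)\rangle=\mathbb E\langle S,R\rangle .$$

The point $X+rR$ is a function of $X+rY$, so $\mathbb E\langle\nabla V(X+rR),R\rangle=0$. Therefore, by (7),

$$\mathbb E\langle S,R\rangle=\mathbb E\langle S+\nabla V(X),R\rangle+\mathbb E\langle\nabla V(X+rR)-\nabla V(X),R\rangle\le\sqrt{\frac{2H_0\,e(r)}c}+\kappa r\,e(r).$$

Integrating and using (2) and the Cauchy–Schwarz inequality, we find

$$H_0-H_r\le\sqrt{\frac{2H_0\,rL}c}+\kappa rL\le\frac{H_0}2+\frac{2\kappa rL}c.\tag{8}$$

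*Step 3: A bound for $H_r$.* Let $Y'$ be a conditionally independent copy of $Y$ given $X+rY$. Then $\mathbb E\|Y-Y'\|^2=2e(r)$. By the data processing inequality and the definition of $\Theta$,

$$H_r\le H(Y\mid Y')\le\Theta(\beta)+2\beta e(r).$$

Together with (8), this gives $H_0\le2\Theta(\beta)+4\beta e(r)+4\kappa rL/c$ for all $r>0$. Averaging over $r\in[0,r_0]$ yields

$$H_0\le2\Theta(\beta)+\frac{4\beta L}{r_0}+\frac{2\kappa r_0L}c .$$

For $r_0=\sqrt{2\beta c/\kappa}$, the last two terms sum to $\sqrt{32\kappa\beta/c}\,L\le6\sqrt{\kappa\beta/c}\,L$. $\square$

## C Proofs from Section 3

### Proof of Theorem 4

Put

$$a_k=\sqrt{1-c_k},\qquad L_k=L(\mathcal S_{c_k}\pi_k),\qquad \mathcal H_k=\mathcal H(\mathcal S_{c_k}\pi_k).$$

For $-1\le k\le K-1$, let $u_k=\prod_{k<j<K}a_j$. These weights increase from $u_{-1}=\prod_{k<K}a_k$ to $u_{K-1}=1$. They satisfy $(1-a_k)u_k=u_k-u_{k-1}$, so that $\sum_{k=0}^{K-1}(1-a_k)u_k\le1$.

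*Step 1: The cost of the noise.* Let $(X,Y)\sim\pi$, and let $\xi_t$ be the Langevin dynamics started at $X$. The derivative of the gap of $(\xi_t,Y)$ is $2\,\mathbb E\langle\nabla V(\xi_t),Y-\mathbb EY\rangle$. The field $\nabla V$ is $\kappa$-Lipschitz and has mean zero under $\mu_0$. Hence, by (F1),

$$\big\|\mathbb E[\nabla V(\xi_t)\mid Y=y]\big\|\le\kappa e^{-t}\,W_2(\pi^y,\mu_0).$$

By (5), the derivative is at most $2\kappa e^{-t}\sqrt{2nM}$. Integration gives

$$G(\mathcal S_{c_k}\pi_k)\le G(\pi_k)+3\kappa(1-a_k)\sqrt{nM}.$$

*Step 2: The weighted sum of the losses.* By (1) and Step 1,

$$L_k\le G(\pi_k)-G(\pi_{k+1})+3\kappa(1-a_k)\sqrt{nM}.$$

Since the weights increase to $1$, summation by parts and (6) show that $\sum_ku_k\big(G(\pi_k)-G(\pi_{k+1})\big)\le4\sqrt{nM}$. Thus

$$\sum_{k=0}^{K-1}u_kL_k\le7\kappa\sqrt{nM}.$$

We have $(1-a_k)/\sqrt{c_k}\le\sqrt{\bar c}$, so Proposition 10 implies

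$$\sum_{k=0}^{K-1}(1-a_k)u_k\mathcal H_k\le2\Theta(\beta)+42\sqrt{\kappa^3\beta\bar c\,nM}.\tag{9}$$

*Step 3: The envelope.* Fix $s>0$ and set $s_k=s/u_{k-1}$. Then $s_{k+1}=a_ks_k$ and $s_K=s$. Parts (ii) and (iii) of Proposition 9 give

$$G_{s_{k+1}}(\pi_{k+1})\le G_{s_k}(\pi_k)+\frac2s(1-a_k)u_k\mathcal H_k .$$

We sum over $k$, apply part (i) at both ends, and insert (9). The result is

$$G(\pi_K)\le sM+\frac{4n}s\left(u_{-1}+\frac{\Theta(\beta)}n+21\sqrt{\frac{\kappa^3\beta M\bar c}n}\right).$$

Taking the infimum over $s>0$ proves the theorem. $\square$

### Proof of Lemma 5

Let the weights $w_y$ be either all equal to $1$ or equal to $p_y$. Apply Gibbs' inequality to the conditional law of $Y$ given $Y'=y'$ and the probability vector proportional to $w_ye^{-\beta\|y-y'\|^2}$. Since $Y$ and $Y'$ have the same law, this gives

$$\Theta(\beta)\le\sum_{y'}p_{y'}\log\sum_y\frac{w_y}{w_{y'}}\,e^{-\beta\|y-y'\|^2}.$$

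For $w=p$, each logarithm lies between $0$ and $\log(1/p_{y'})$ and tends to $0$ as $\beta\to\infty$. Dominated convergence gives $\Theta(\beta)\to0$.

Now take $w=1$. In case (i), the inner sum is at most $1+Ne^{-\beta\Delta^2}$. In case (ii), it is at most $\big(1+2\sum_{j\ge1}e^{-\beta\Delta^2j}\big)^d$. Both claims follow from $\log(1+x)\le x$. $\square$

### Proof of Corollary 6

The choice of $K$ gives $\prod_{k<K}\sqrt{1-c}\le e^{-cK/2}\le\varepsilon^2$.

For (i), take $n=2\log N$ and $\beta=\Delta^{-2}\log(N/\varepsilon^2)$. For (ii), take $n=d$ and $\beta=3\Delta^{-2}\log(1/\varepsilon)$; a measure on a grid with finite second moment has finite entropy. In both cases, Lemma 5 and the condition on $Q$ give

$$\frac{\Theta(\beta)}n\le\frac87\varepsilon^2,\qquad\frac{\beta M}n\le3Q\log(1/\varepsilon).$$

Theorem 4 then yields

$$G(\pi_K)\le4\big(1+\tfrac87+21\sqrt3\big)^{1/2}\varepsilon\sqrt{nM}\le25\,\varepsilon\sqrt{nM}.$$

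For (iii), we have $\|Y-\hat Y\|\le\varepsilon\sqrt M/2$, so the variance of $\hat Y$ is at most $(5/4)^2M$. Part (ii) therefore applies with $Q=2\varepsilon^{-2}$. It bounds the gap of $(X,\hat Y)$ by $32\,\varepsilon\sqrt{dM}$. For any $\tilde X\sim\mu_0$ defined jointly with $(Y,\hat Y)$, (F3) gives

$$\big|\mathbb E\langle\tilde X-\mathbb E\tilde X,\,Y-\hat Y\rangle\big|\le\tfrac12\varepsilon\sqrt{dM}.$$

Apply this once to $X$ and once to an optimal partner of $Y$. It follows that the gap of $(X,Y)$ exceeds that of $(X,\hat Y)$ by at most $2\varepsilon\sqrt{dM}$. $\square$

### Proof of Proposition 7

For any coupling of these marginals, $m_r$ is parallel to $e_1$, so $\langle z_r,e_2\rangle$ is constant in $r$. By (3), the pair $(\langle Z_0,e_2\rangle,z_r/r)$ has the law of $(\langle X,e_2\rangle,Y+X/r)$. Letting $r\to\infty$ shows that rectification preserves the law of $(\langle X,e_2\rangle,Y)$.

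Let $b=\mathbb E[\langle Y,e_1\rangle X]\in\mathbb R^d$ and $\alpha=\sqrt{2/\pi}$. The coordinate $b_2$ equals $\alpha$ initially. It is unchanged by rectification, and the noise multiplies it by $\sqrt{1-c_k}$. After $K$ steps, $b_2^2=\alpha^2\prod_{k<K}(1-c_k)$.

For every unit vector $\theta$ we have $\langle b,\theta\rangle\le\mathbb E|\langle X,\theta\rangle|=\alpha$. Thus $\|b\|\le\alpha$, and the optimal coupling has $b_1=\alpha$. We conclude that

$$G(\pi_K)=2(\alpha-b_1)\ge2\Big(\alpha-\sqrt{\alpha^2-b_2^2}\Big)\ge\frac{b_2^2}\alpha .\qquad\square$$

### Proof of Corollary 8

Suppose that $\sum_kc_k=\infty$. Applying Theorem 4 to the iteration started at step $j$ gives

$$\limsup_{K\to\infty}G(\pi_K)\le4\sqrt{nM}\left(\frac{\Theta(\beta)}n+21\sqrt{\frac{\kappa^3\beta M\sup_{k\ge j}c_k}n}\right)^{1/2}.$$

Let $j\to\infty$ and then $\beta\to\infty$. By Lemma 5, $G(\pi_K)\to0$. The set of couplings is weakly compact, $G$ is continuous on it, and the optimal coupling is unique because $\mu_0$ has a density. Hence $\pi_K$ converges weakly to the optimal coupling.

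If $\sum_kc_k<\infty$, then $\prod_k(1-c_k)>0$. In the example of Proposition 7, the gap then stays bounded away from zero. $\square$
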